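\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\T{\mathbb T}
\def\HH{\mathbb H}
\DeclareMathOperator*{\mean}{mean}

\title{Euclidean Realizations of Lipschitz Control Systems on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract}\quad We ask when a Lipschitz control system on a Riemannian manifold is the restriction, with the same controls, of a globally Lipschitz Euclidean system to an invariant submanifold. The embedding need not be isometric, and the ambient dimension is free. On a manifold of bounded geometry, every bounded Lipschitz system has such a realization if and only if a net of the manifold can be packed by Euclidean balls. On a homogeneous manifold this happens exactly when the manifold has polynomial growth or is Gromov hyperbolic. If the submanifold must be closed, it happens exactly in the case of polynomial growth. In the remaining homogeneous cases there are control-affine counterexamples. Finally, let the Euclidean Lipschitz constant on the ball of radius $R$ grow like a nondecreasing doubling function $\omega(R)$. Under bounded geometry, all bounded Lipschitz systems then have closed realizations if $\int^\infty dR/(R\omega(R))<\infty$. On the hyperbolic plane this condition is also necessary.
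\\[2mm]
{\bf Keywords}\quad control systems on Riemannian manifolds, state constraints, Lipschitz condition, sphere packing, homogeneous space
\\[2mm]
{\bf MSC (2020)}\quad 93B17, 93B27, 34A26, 53C23, 53C30
\end{quote}

\section{Introduction}

Let $M$ be a connected, complete Riemannian manifold of dimension $n\ge1$, with Levi-Civita connection $\nabla$ and distance $\rho$. Given a set $U$ and $C^1$ vector fields $f(\cdot,u)$, $u\in U$, consider the control system
\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t)),\qquad x(t)\in M,\quad u(t)\in U.
\end{equation}
A dependence on time can be absorbed into $u$. We call (\ref{sys}) \emph{Lipschitz} if $|\nabla_xf|$ is bounded on $M\times U$ and $|f(x_0,\cdot)|$ is bounded for some $x_0\in M$. We call it \emph{bounded} if $|f|$ is bounded on $M\times U$. The Lipschitz property is the standing hypothesis on the dynamics in Deng's second-order theory of multi-objective optimal control on manifolds \cite{D}.

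We study the following realization problem.
\begin{description}
\item[$(RP)$] Given a Lipschitz system (\ref{sys}), find $N\in\mathbb N$, a $C^1$ embedding $\iota:M\to\R^N$, a map $F:\R^N\times U\to\R^N$ and a constant $L>0$ such that
\begin{align}
F(\iota x,u)&=d\iota_x\big(f(x,u)\big),&&x\in M,\ u\in U,\label{rel}\\
|F(y,u)-F(y',u)|&\le L|y-y'|,&&y,y'\in\R^N,\ u\in U.\label{lip}
\end{align}
\end{description}

\begin{definition}
A solution $(\iota,F)$ of problem $(RP)$ is a realization of (\ref{sys}). The realization is closed if $\iota(M)$ is closed in $\R^N$, that is, if $\iota$ is proper.
\end{definition}

The set $\iota(M)$ is invariant under $\dot y=F(y,u)$. A realization therefore turns each optimal control problem of \cite{D} into one with globally Lipschitz Euclidean dynamics and the same weak Pareto optimal controls.

The question is prompted by two comments in \cite{D}. The first is that a pointwise state constraint disappears when the constraint set is taken as the state space. The second, made in connection with the example there, is that dynamics which are only locally Lipschitz in the ambient space may be globally Lipschitz along the constraint manifold. It is natural to ask whether this gain is real, or whether a better embedding always restores the Euclidean condition. We show that the answer depends on the large-scale geometry of $M$. For example, on a simply connected symmetric space, all Lipschitz systems have closed realizations exactly when the sectional curvature is nonnegative. On $\HH^2\times\R$ there is a smooth, controllable, control-affine Lipschitz system with no realization in any dimension.

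Whitney's theorem gives (\ref{rel}) with a locally Lipschitz $F$. This is enough for arguments along one trajectory, such as Chang's proof of the maximum principle \cite{Ch}. For the global problem we know of two relevant results. Yorke's lower bound for periods \cite{Y} rules out systems with arbitrarily short periodic orbits, but bounded Lipschitz systems on manifolds of bounded geometry have no such orbits. Petrunin \cite{Pe} proved that a manifold of bounded geometry has an isometric embedding with a uniform tubular neighborhood exactly when it has uniformly polynomial growth. The positive answer to $(RP)$ for bounded systems on those manifolds is essentially contained in his construction. His obstruction does not apply to $(RP)$, where $\iota$ may expand or contract exponentially. We have not found problem $(RP)$ itself in the literature.

Our criterion connects $(RP)$ with sphere packings. Benjamini and Schramm \cite{BS} showed that a tree times a line cannot be packed in any $\R^d$. Their paper also treats lattices in Lie groups, and Pansu \cite{Pa} developed these ideas into a theory of large scale conformal maps. The use of $\HH^2\times\R$ and of groups of Sol type as test spaces follows Hume, Mackay and Tessera \cite{HMT}.

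The main difficulty is that these packing obstructions do not apply to a system with finitely many vector fields. A realization of such a system need not give a packing, because distant parts of $M$ can be laid along each other as nearly parallel sheets. We overcome this by writing random labels into the dynamics. By Gronwall's inequality, nearby sheets must carry the same labels over a large region. This limits the overlap among $e^{Ch}$ points to a power of $h$. We then give obstructions that tolerate such an overlap. The idea that many local patterns obstruct a finite-dimensional model is due to Attie and Hurder \cite{AH}, in the setting of compact foliated manifolds.

Section \ref{s2} states the results and gives an example. Section \ref{s3} contains the proofs. Two lemmas on graphs and Lie groups are proved in Section \ref{s4}.

\section{Main results}\label{s2}

\subsection{Notations and assumptions}

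We write $B(x,r)$ for open balls. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the manifold, the system and the realization, but not on points, controls or the index $h$. We use two conditions on $M$.
\begin{description}
\item[$(B)$] $M$ has bounded geometry: its injectivity radius is positive, and the curvature tensor and each of its covariant derivatives are bounded.
\item[$(E)$] There is $\alpha>0$ with $\inf_x\operatorname{vol}B(x,r)\ge e^{\alpha r}$ for all large $r$.
\end{description}
Under $(B)$ we rescale the metric by a constant so that the normal coordinates $\kappa_p:B(p,10)\to\R^n$ are defined and $2$-bi-Lipschitz for all $p$. Their covariant derivatives of each order are bounded independently of $p$. Fix a maximal $1$-separated set $V\subset M$, and for each $x$ a point $v(x)\in V$ with $\rho(x,v(x))<1$. A ball of radius $r$ contains at most $Ce^{Cr}$ points of $V$.

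\begin{definition}
$M$ is packable if, for some $d$, there are pairwise disjoint balls $B(c_v,s_v)\subset\R^d$, $v\in V$, such that for every $D>0$
\begin{equation}\label{pack}
|c_v-c_w|\le C_Ds_v\qquad\text{whenever }\rho(v,w)\le D.
\end{equation}
It is properly packable if the balls can be chosen so that, in addition, each bounded set contains only finitely many centers.
\end{definition}

We call a system \emph{tame} if $U$ is a compact convex subset of some $\R^m$, $f$ is smooth, and $\nabla_x^kf$ is bounded on $M\times U$ for every $k\ge0$. A tame system is bounded and Lipschitz. On $M\times U$ it satisfies the first- and second-order bounds imposed on the dynamics in \cite[$(A1)$, $(A2)$]{D}, up to the value of the constants.

A map from the vertices of a graph to $M$ is \emph{$D$-regular} if adjacent vertices have images at distance at most $D$, and each unit ball contains the images of at most $D$ vertices. It is \emph{regular} if this holds for some $D$. We need the following graphs.
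\begin{itemize}
\item $\T$ is the infinite rooted binary tree.
\item $\mathcal A_h$ is the Cartesian product of the binary tree of depth $h$ with a path having $\lceil2^{\sqrt h}\rceil$ vertices.
\item $\mathcal B_h$ is the butterfly graph on $\{0,1\}^h\times\{0,\dots,h\}$. Here $(z,i-1)$ and $(z',i)$ are adjacent when $z$ and $z'$ agree outside position $i$.
\end{itemize}

\subsection{Realizations on manifolds of bounded geometry}

\begin{theorem}\label{t1}
Assume $(B)$. There is a tame system $f_*$ on $M$, with $U=[0,1]$, such that the following are equivalent:
\begin{enumerate}
\item[(i)] every bounded Lipschitz system on $M$ has a realization;
\item[(ii)] $f_*$ has a realization;
\item[(iii)] $M$ is packable.
\end{enumerate}
In this case one smooth embedding serves for all bounded Lipschitz systems. The same holds with ``closed realization'' and ``properly packable''.
\end{theorem}

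\begin{corollary}\label{c1}
Assume $(B)$. If $\sup_x\operatorname{vol}B(x,r)$ is bounded by a polynomial in $r$, then every bounded Lipschitz system has a closed realization. If $M$ is Gromov hyperbolic, then every bounded Lipschitz system has a realization.
\end{corollary}

The first case includes nonnegative Ricci curvature. The second includes simply connected manifolds of sectional curvature at most $-1$.

The system $f_*$ is highly nonlinear in $u$. The next result gives obstructions for driftless control-affine systems, that is, for $f(x,u)=\sum_iu_if_i(x)$ with finitely many fields $f_i$.

\begin{theorem}\label{t2}
Assume $(B)$ and $(E)$.
\begin{enumerate}
\item[(i)] If $\T$ has a regular map to $M$, then some tame driftless control-affine system on $M$ has no closed realization.
\item[(ii)] Suppose that, for a fixed $D$, all $\mathcal A_h$ or all $\mathcal B_h$ have $D$-regular maps to $M$. Then some tame driftless control-affine system on $M$ has no realization.
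\end{enumerate}
\end{theorem}

\subsection{Realizations on homogeneous manifolds}

\begin{theorem}\label{t3}
Assume that the isometry group of $M$ is transitive.
\begin{enumerate}
\item[(i)] Every bounded Lipschitz system on $M$ has a closed realization if and only if $M$ has polynomial growth.
\item[(ii)] Every bounded Lipschitz system on $M$ has a realization if and only if $M$ has polynomial growth or is Gromov hyperbolic.
\end{enumerate}
Whenever one of these conditions fails, the counterexample can be taken tame, driftless and control-affine.
\end{theorem}

On simply connected symmetric spaces the systems need not be assumed bounded.

\begin{corollary}\label{c2}
Let $M=M_+\times\R^k\times M_-$ be a simply connected symmetric space, with $M_+$ of compact type and $M_-$ of noncompact type. Any factor may be a point.
\begin{enumerate}
\item[(i)] Every Lipschitz system has a closed realization if and only if $M_-$ is a point, that is, $M$ has nonnegative sectional curvature.
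\item[(ii)] Every Lipschitz system has a realization if and only if $M_-$ is a point, or $k=0$ and $M_-$ has rank one.
\end{enumerate}
\end{corollary}

\subsection{Growth of the Lipschitz constant}

Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\omega(2R)\le C\omega(R)$. Define an \emph{$\omega$-realization} by replacing (\ref{lip}) with
\[
|F(y,u)-F(y',u)|\le L\,\omega(|y|+|y'|)\,|y-y'|.
\]

\begin{theorem}\label{t4}
Assume $(B)$.
\begin{enumerate}
\item[(i)] If $\int_1^\infty\frac{dR}{R\omega(R)}<\infty$, then every bounded Lipschitz system on $M$ has a closed $\omega$-realization.
\item[(ii)] If the integral diverges and $\T$ has a regular map to $M$, then the system $f_*$ has no closed $\omega$-realization.
\end{enumerate}
\end{theorem}

By Lemma \ref{lie}, part (ii) applies to every homogeneous manifold that is not of polynomial growth. On such a manifold the growth $(\log R)^{1+\varepsilon}$ is always attainable, while $\log R$ is not. Divergence of the integral is Wintner's condition \cite{W}, under which the Lipschitz bound guarantees global existence of solutions. Thus no closed embedding makes the global existence of the trajectories of $f_*$ a consequence of such a bound.

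\begin{example}
Decide problem $(RP)$ for all Lipschitz systems on (a) the surface $x_3=\ln(1+x_1^2+x_2^2)$ used in \cite{D}, (b) the hyperbolic plane $\HH^2$, and (c) the product $\HH^2\times\R$.
\end{example}

\noindent{\it Solution.} (a) In the chart $x=(x_1,x_2)$ the metric is uniformly equivalent to the Euclidean one, and the Christoffel symbols are $O((1+|x|)^{-3})$. A Lipschitz field grows at most linearly, so its partial derivatives are bounded. Hence the chart itself gives a closed realization of every Lipschitz system. (The particular dynamics in \cite{D} have speed at least $x_1^2$ for $u=0$, so they are not Lipschitz on the surface either.)

(b) Every Lipschitz system on $\HH^2$ is bounded; see the proof of Corollary \ref{c2}. In the Poincar\'e disc its fields have Euclidean length $O(1-|y|)$, and the Christoffel symbols are $O((1-|y|)^{-1})$. Extending the fields by zero therefore gives a realization in $\R^2$. By Theorem \ref{t3}, some control-affine system has no closed realization.

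(c) By Theorem \ref{t3}, some control-affine system has no realization at all. $\Box$

\begin{rem}
Boundedness cannot be dropped from Theorems \ref{t1} and \ref{t3}. On the flat cylinder, the Lipschitz field $z\,\partial_\theta$ has periods $2\pi/|z|$, so it has no realization by \cite{Y}. Note also that a realization keeps the controls and the state space. We make no claim about feedback transformations or dynamic extensions.
\end{rem}

\section{Proofs of the main results}\label{s3}

Condition $(B)$ holds throughout this section. Fix a smooth function $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and has compact support in $[0,4)$. For $p\in M$ and $v\in V$ put
\[
\eta_p=\eta(|\kappa_p|),\qquad \zeta_p=\eta(8|\kappa_p|),\qquad \chi_v=\eta_v\Big/\sum_{w\in V}\eta_w .
\]
Split $V$ into finitely many $10$-separated classes $V_1,\dots,V_q$. Within one class the functions $\eta_v$ have disjoint supports.

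\subsection{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}

The following lemma is a weighted form of the familiar embedding by colored charts, as used in \cite{Pe}.

\begin{lem}\label{slot}
Let $c_v\in\R^d$ and $s_v>0$ satisfy $|c_v-c_w|+s_w\le C_Ds_v$ whenever $\rho(v,w)\le D$, for every $D$. Put $s(x)=s_{v(x)}$ and
\[
\gamma_v=\min\Big\{1,\ \inf_{w\ne v}|c_v-c_w|/s_v\Big\}.
\]
There is a smooth map $\Theta$ from $M$ to a Euclidean space such that
\begin{gather}
|d\Theta_x|+|\nabla^2\Theta_x|\le Cs(x),\qquad c\,|\Theta x|\le|c_{v(x)}|+s(x)\le C|\Theta x|,\label{up}\\
|\Theta x-\Theta y|\ge c\,s(x)\,\gamma_{v(x)}\min\{1,\rho(x,y)\}.\label{low}
\end{gather}
\end{lem}

\begin{proof}
Set $b=\sum_v\chi_vc_v$ and $\Theta=(b,\Theta_1,\dots,\Theta_q)$, where
\[
\Theta_k=\sum_{v\in V_k}\eta_v\cdot\big(s_v,\ s_v\eta_v,\ s_v\kappa_v,\ c_v-b\big).
\]
Fix $x$, write $v=v(x)$, and let $V_k$ be the class of $v$. At $x$, the maps $b-c_v=\sum_w\chi_w(c_w-c_v)$ and $\Theta_1,\dots,\Theta_q$ are $O(s_v)$, together with their first two derivatives. Also
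\[
\Theta_k(x)=\big(s_v,\ s_v,\ s_v\kappa_v(x),\ c_v-b(x)\big).
\]
This gives (\ref{up}).

Let $|\Theta x-\Theta y|=\delta s_v$. To prove (\ref{low}) we may assume $\delta\le1/2$. Then $\Theta_k(y)\ne0$, so $\eta_w(y)>0$ for exactly one $w\in V_k$. The first two entries of $\Theta_k$ give
\[
\eta_w(y)s_w=(1+O(\delta))s_v,\qquad \eta_w(y)=1+O(\delta).
\]
The third entry gives $|\kappa_w(y)-\kappa_v(x)|\le C\delta$. The fourth, together with $|b(x)-b(y)|\le\delta s_v$, gives $|c_w-c_v|\le C\delta s_v$. If $w\ne v$, then $\gamma_v\le C\delta$. If $w=v$, then $\rho(x,y)\le C\delta$. In both cases (\ref{low}) follows.
\end{proof}

\noindent{\it Proof of Theorem \ref{t1}.} We first construct $f_*$. Let $P\subset M$ be a maximal $\frac14$-separated set. For $p\in P$ and $1\le i\le n$, put $Z_{p,i}=\zeta_p\,\partial/\partial\kappa_p^i$. This field is a coordinate field on $B(p,\frac38)$ and vanishes outside $B(p,\frac12)$. Enumerate these fields as $Z_1,Z_2,\dots$. Choose smooth functions $\beta_l:\R\to[0,1]$ with disjoint supports in $(0,1)$, each attaining the value $1$, and set
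\[
f_*(x,u)=\sum_l\beta_l(u)Z_l(x).
\]
The sum is locally finite in $x$, and at most one term is nonzero for each $u$. So $f_*$ is tame, and (i) implies (ii).

Assume (ii), and put $s(x)=\|d\iota_x\|>0$. Each $Z_{p,i}$ is one of the fields $f_*(\cdot,u)$, so
\begin{equation}\label{zl}
|d\iota_xZ_{p,i}-d\iota_yZ_{p,i}|\le L|\iota x-\iota y|.
\end{equation}
On $B(p,\frac38)$ the function $\sigma_p=\max_i|d\iota\,Z_{p,i}|$ is comparable to $s$. By (\ref{zl}), it satisfies $|d\sigma_p|\le Ls\le C\sigma_p$ almost everywhere there. Every ball of radius $\frac18$ lies in some $B(p,\frac38)$. Hence, for $\rho(x,y)\le D$, we have $s(y)\le C_Ds(x)$, and therefore $|\iota x-\iota y|\le C_Ds(x)$.

If $\rho(x,y)\ge1$, choose $p\in P$ with $\rho(x,p)<\frac14$. Then $Z_{p,i}(y)=0$ for all $i$, and (\ref{zl}) gives
\begin{equation}\label{sep}
s(x)\le CL|\iota x-\iota y|.
\end{equation}
For small $c$, the balls $B(\iota v,cs(v))$, $v\in V$, are thus disjoint and satisfy (\ref{pack}). The packing is proper if $\iota$ is. This proves (iii).

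Assume (iii). Disjointness gives $|c_v-c_w|\ge s_v+s_w$ for $v\ne w$. So Lemma \ref{slot} applies, with $\gamma_v=1$. Put $\iota=\Theta$. By (\ref{low}), $\iota$ is an injective immersion with continuous inverse. By (\ref{up}), it is proper if the packing is.

Let $X$ be a vector field with $|X|,|\nabla X|\le1$, and put $Y=d\iota(X):M\to\R^N$. Then $|Y|+|dY|\le Cs$. Integrating along a geodesic when $\rho(x,y)\le1$, and using the bound on $|Y|$ otherwise, we get
\[
|Y(x)-Y(y)|\le C\max\{s(x),s(y)\}\min\{1,\rho(x,y)\}\le C|\iota x-\iota y|.
\]
McShane's formula, applied to each component, extends $Y\circ\iota^{-1}$ to a Lipschitz map on $\R^N$, with a constant independent of $X$. Apply this to the fields $f(\cdot,u)$, divided by a common constant. This proves (i). $\Box$

\medskip
\noindent{\it Proof of Corollary \ref{c1}.} Join two points of $V$ when their distance is at most $3$. In the first case this connected graph has uniformly polynomial growth. By Krauthgamer and Lee \cite[Theorem 5.5]{KL}, such a graph has an injective map $v\mapsto c_v$ to some $\mathbb Z^d$ that sends adjacent vertices to points at $\ell^\infty$ distance $1$. The balls $B(c_v,\frac12)$ form a proper packing.

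In the second case we use a theorem of Bonk and Schramm \cite{BoS}: a Gromov hyperbolic geodesic space with bounded growth at some scale embeds quasi-isometrically in some $\HH^d$. Let $j$ be such an embedding of $M$ in the upper half-space model, and let $t_v$ be the height of $j(v)$. Choose colors $k(v)\in\{1,\dots,k_0\}$ so that distinct points of $V$ with the same color have images at hyperbolic distance at least $1$. Put
\[
c_v=(j(v),\,k(v)t_v)\in\R^{d+1}.
\]
Let $v\ne w$. If the colors agree, then $|j(v)-j(w)|\ge ct_v$. If they differ, then
\[
t_v\le|k(v)t_v-k(w)t_w|+k_0|t_v-t_w|\le(1+k_0)|c_v-c_w|.
\]
So the balls $B(c_v,ct_v)$ are disjoint for small $c$. They satisfy (\ref{pack}), because points at bounded hyperbolic distance from $j(v)$ are at Euclidean distance $O(t_v)$ from it. Theorem \ref{t1} completes the proof. $\Box$

\subsection{Proof of Theorem \ref{t2}}

The next lemma replaces the packing, which is no longer available.

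\begin{lem}\label{label}
Assume $(B)$ and $(E)$. For $h\ge1$, let $S_h$ be a set with at most $e^{Ch}$ elements, and let $j_h:S_h\to M$ send at most $D$ elements into any unit ball. There is a tame driftless control-affine system with the following property. For each of its realizations in $\R^N$, there is a function $s:M\to(0,\infty)$ such that
\begin{equation}\label{s1}
s(x)\le C(1+|\iota x|),\qquad |\iota x-\iota y|\le Cs(x)\quad\text{if }\rho(x,y)\le D,
\end{equation}
and, for all large $h$ and every ball $B(y_0,r)\subset\R^N$,
\begin{equation}\label{vol}
\sum_{p\in S_h:\ \iota j_hp\in B(y_0,r)}\min\{1,s(j_hp)/r\}^N\le h^C.
\end{equation}
\end{lem}

\begin{proof}
{\it Step 1. The system.} Let $X_1,\dots,X_m$ be the fields $\sum_{v\in V_k}\eta_v\,\partial/\partial\kappa_v^i$, for $k\le q$ and $i\le n$. On each $B(v,3)$, $n$ of them are the coordinate fields of $\kappa_v$. Given labels $a_v\in\{0,1\}$, put $a=\sum_{v\in V}a_v\zeta_v$. The functions $\zeta_v$ have disjoint supports, so $0\le a\le1$ and $a(v)=a_v$. Consider the tame system
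\begin{equation}\label{aff}
\dot x=\sum_{i=1}^m\big(u_i+u_i'\,a(x)\big)X_i(x),\qquad \sum_{i=1}^m(|u_i|+|u_i'|)\le1.
\end{equation}
By following a minimizing geodesic, we can steer any $x$ to any $z$ in time at most $C\rho(x,z)$, using a piecewise continuous control with $u'=0$.

{\it Step 2. The labels.} Choose the $a_v$ independently and uniformly at random. By $(E)$, there is $C_0$ such that, for large $h$, every ball of radius $C_0\log h$ contains at least $h^2$ points of $V$.

Fix $p\in S_h$ and put $x=j_hp$. Choose distinct points $z_1,\dots,z_{h^2}$ of $V\cap B(x,C_0\log h)$. For each $k$, choose a control as in Step 1 that steers $x$ to $z_k$. Let $\Phi_k:M\to M$ be its flow map at the final time. This map does not depend on the labels. Since the time is at most $C\log h$, the Lipschitz constant of $\Phi_k^{-1}$ is at most $h^C$.

Call $p'\in S_h$ \emph{exceptional for $p$} if $\Phi_k(j_hp')\in B(z_k,1)$ for some $k$. The ball $B(z_k,1)$ can be covered by a power of $h$ many balls, each so small that $\Phi_k^{-1}$ maps it into a unit ball. Hence at most $h^C$ elements are exceptional for $p$.

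Let $p'$ be nonexceptional, and put $y_k=\Phi_k(j_hp')$. The value $a(y_k)$ depends on at most one label, and this label is not $a_{z_k}$. Draw an arrow from $k$ to $k'$ if it is $a_{z_{k'}}$. The resulting graph has no loops and has out-degrees at most one, so it is $3$-colorable. Let $I$ be an independent set with $|I|\ge h^2/3$. Condition on all labels other than $a_{z_k}$, $k\in I$. This fixes $a(y_k)$ for all $k\in I$. Therefore the event
\begin{equation}\label{diff}
|a(z_k)-a(y_k)|\ge\tfrac12\quad\text{for some }k
\end{equation}
fails with probability at most $2^{-h^2/3}$. There are at most $e^{Ch}$ pairs $(p,p')$. By the Borel--Cantelli lemma, we can fix labels such that (\ref{diff}) holds for all large $h$, all $p\in S_h$, and all $p'$ nonexceptional for $p$.

{\it Step 3. Separation.} Let $(\iota,F)$ be a realization of (\ref{aff}). It provides $L$-Lipschitz maps $F_i,G_i:\R^N\to\R^N$ with
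\[
F_i(\iota x)=d\iota_xX_i,\qquad G_i(\iota x)=a(x)F_i(\iota x).
\]
Put $s(x)=\max_i|F_i(\iota x)|$. Then $0<\|d\iota_x\|\le Cs(x)$ and $|ds|\le L\|d\iota\|\le Cs$ almost everywhere. So $\log s$ is Lipschitz on $M$, and (\ref{s1}) follows. The identity
\[
\big(a(z)-a(y)\big)F_i(\iota z)=G_i(\iota z)-G_i(\iota y)-a(y)\big(F_i(\iota z)-F_i(\iota y)\big)
\]
gives
\begin{equation}\label{read}
|a(z)-a(y)|\,s(z)\le2L|\iota z-\iota y|.
\end{equation}

Let $p'$ be nonexceptional for $p$. Put $x=j_hp$ and $y=j_hp'$, and choose $k$ as in (\ref{diff}). Under $\iota$, the trajectories from $x$ to $z_k$ and from $y$ to $y_k$ solve the same $L$-Lipschitz equation $\dot\xi=\sum_iu_i(t)F_i(\xi)$, over a time at most $C\log h$. Gronwall's inequality gives $|\iota z_k-\iota y_k|\le h^C|\iota x-\iota y|$. Also $s(z_k)\ge h^{-C}s(x)$. By (\ref{read}), there is $C_1>0$ such that, for large $h$,
\begin{equation}\label{far}
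|\iota x-\iota y|\ge2h^{-C_1}s(x).
\end{equation}

Consider the balls $B(\iota j_hp,\,h^{-C_1}s(j_hp))$, $p\in S_h$. Among those containing a given point, choose a largest one, with index $p$. By (\ref{far}), all the other indices are exceptional for $p$. So no point lies in more than $h^C$ of these balls. For the indices occurring in (\ref{vol}), shrink the radii to $h^{-C_1}\min\{r,s(j_hp)\}$. The smaller balls lie in $B(y_0,2r)$, and comparing volumes proves (\ref{vol}).
\end{proof}

\noindent{\it Proof of Theorem \ref{t2}.} We write vertices in place of their images in $M$.

(i) Apply Lemma \ref{label} with $S_h$ the set of the $2^h$ vertices at level $h$ of $\T$. Suppose that the system has a closed realization, and put
\[
\ell(x)=\log(1+|\iota x|),\qquad \lambda(x)=\frac{s(x)}{1+|\iota x|}.
\]
By (\ref{s1}), $\lambda\le C$, and $\ell(x')\le\ell(x)+C\lambda(x)$ whenever $x'$ is a child of $x$. In particular $\ell\le Ch$ on $S_h$.

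If $2^{i-1}\le1+|\iota x|<2^i$, then $\lambda(x)\le C\min\{1,s(x)/2^i\}$. Summing (\ref{vol}) over the balls $B(0,2^i)$ with $i\le Ch$, we get $\sum_{S_h}\lambda^N\le h^C$. H\"older's inequality now gives, for large $h$,
\[
\mean_{S_{h+1}}\ell\le\mean_{S_h}\ell+C\big(h^C2^{-h}\big)^{1/N}.
\]
So these means are bounded. But $\iota$ is proper, and a bounded subset of $M$ contains the images of only finitely many vertices. Hence $\min_{S_h}\ell\to\infty$, a contradiction.

(ii) Apply Lemma \ref{label} with $S_h$ the vertex set of $\mathcal A_h$ or of $\mathcal B_h$, and suppose that the system has a realization in $\R^N$. We use a test function familiar from separator theorems for packings \cite{MTTV,HP}.

Let $\Lambda_h\subset S_h$ be the set in Lemma \ref{poin}, and let $\nu$ be the image under $\iota$ of the uniform probability measure on $\Lambda_h$. Put $\theta=9^{-N}/2$. Choose a closed ball $\bar B(y_0,r)$ of least radius among those of measure at least $\theta$. The atoms of $\nu$ have mass at most $D/|\Lambda_h|$, so $r>0$ for large $h$. The ball $\bar B(y_0,2r)$ is covered by at most $9^N$ closed balls of radius $r/2$. Its measure is therefore at most $1/2$.

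Define $\varphi$ on $S_h$ by truncating $2-|\iota p-y_0|/r$ to $[0,1]$. Then
\[
\mean_{p,p'\in\Lambda_h}|\varphi(p)-\varphi(p')|\ge\theta/2.
\]
The increment of $\varphi$ along an edge vanishes unless some endpoint $x$ satisfies $\iota x\in B(y_0,2r)$. In that case it is at most $\min\{1,Cs(x)/r\}$, by (\ref{s1}). The degrees are bounded, so (\ref{vol}) shows that the sum of the $N$th powers of all increments is at most $h^C$. For large $h$ this contradicts Lemma \ref{poin}. $\Box$

\subsection{Proofs of Theorem \ref{t3} and Corollary \ref{c2}}

\noindent{\it Proof of Theorem \ref{t3}.} A homogeneous manifold satisfies $(B)$, and Corollary \ref{c1} gives both ``if'' statements. Suppose that $M$ is not of polynomial growth. By Lemma \ref{lie}, $\T$ has a regular map to $M$. The balls about the image of the root then have exponentially growing volume, so $(E)$ holds by homogeneity. Thus Theorem \ref{t2}(i) applies. If, in addition, $M$ is not Gromov hyperbolic, Lemma \ref{lie} allows us to apply Theorem \ref{t2}(ii). $\Box$

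\medskip
\noindent{\it Proof of Corollary \ref{c2}.} If $M_-$ is not a point, then $M$ has exponential growth. If moreover $k\ge1$ or $M_-$ has rank at least two, then $M$ contains an isometrically embedded Euclidean plane and is not Gromov hyperbolic. Theorem \ref{t3} gives the negative statements.

The holonomy group of $M'=M_+\times M_-$ fixes no nonzero vector. So there are finitely many loops at a base point whose parallel transports $P_l$ satisfy
\[
|\xi|\le C\sum_l|P_l\xi-\xi|
\]
for all tangent vectors $\xi$ there. If $\xi$ is the value of a field $X$, then $|P_l\xi-\xi|$ is at most the length of the loop times $\sup|\nabla X|$. By homogeneity, the $M'$-component of any field $X$ on $M$ is therefore bounded by $C\sup|\nabla X|$.

If $k=0$ and $M_-$ has rank one, every Lipschitz system is thus bounded. Since $M$ is then Gromov hyperbolic, Theorem \ref{t3} applies. If $M_-$ is a point, let $\iota$ be the product of a smooth embedding of $M_+$ with the identity of $\R^k$. This map is proper and bi-Lipschitz. The $M_+$-component of $f$ is bounded, so the maps $d\iota(f(\cdot,u))$ have uniformly bounded differentials. McShane's formula gives a closed realization. $\Box$

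\subsection{Proof of Theorem \ref{t4}}

Replace $\omega(R)$ by $\int\omega((1+R)e^t)\vartheta(t)\,dt$, where $\vartheta$ is a smooth probability density supported in $[0,1]$. The new function is comparable to the old one. We may therefore assume that $\omega$ is smooth and that $0\le(1+R)\omega'(R)\le C\omega(R)$.

\medskip
(i) The compact case follows from Corollary \ref{c1}, so let $M$ be noncompact. List $V=\{v_1,v_2,\dots\}$ in order of distance from a point $x_0$. Then $k\le Ce^{C\rho(x_0,v_k)}$. Apply Lemma \ref{slot} with $c_{v_k}=1/k$ and $s_{v_k}=1$. For some $A>0$ we have
\[
\gamma_{v_k}\ge\frac1{k(k+1)}\ge ce^{-A\rho(x_0,v_k)}.
\]
The resulting map $\Theta$ is bounded. Replacing it by $(1,\Theta)/|(1,\Theta)|$, we may assume $|\Theta|=1$. Its first two derivatives remain bounded, and (\ref{low}) remains valid.

Put
\[
\Psi(R)=\int_R^\infty\frac{dr}{r\omega(r)},\qquad \psi=\frac{\Psi(1)}2\sum_{v\in V}\chi_v\,e^{-A\rho(x_0,v)}.
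\]
The function $\psi$ is comparable to $e^{-A\rho(x_0,\cdot)}$, and $|d\psi|+|\nabla^2\psi|\le C\psi$. By (\ref{low}),
\begin{equation}\label{ang}
|\Theta x-\Theta y|\ge c\max\{\psi(x),\psi(y)\}\min\{1,\rho(x,y)\}.
\end{equation}
Define $R=\Psi^{-1}(\psi):M\to(1,\infty)$ and $\iota=R\,\Theta$. Then $\iota$ is a proper smooth embedding, and $dR=-R\,\omega(R)\,d\psi$.

For a field $X$ with $|X|,|\nabla X|\le1$, we have
\[
d\iota(X)=\omega(R)\,R\,G,\qquad G=-d\psi(X)\,\Theta+\frac{d\Theta(X)}{\omega(R)}.
\]
The doubling condition gives $\omega(R)\Psi(R)\ge c$, that is, $1/\omega(R)\le C\psi$. Moreover,
\[
d\Big(\frac1{\omega(R)}\Big)=\frac{R\,\omega'(R)}{\omega(R)}\,d\psi .
\]
Hence $|G|+|dG|\le C\psi$, and (\ref{ang}) yields $|G(x)-G(y)|\le C|\Theta x-\Theta y|$. Since $|\iota|=R$ and $G$ is bounded,
\[
|(RG)(x)-(RG)(y)|\le C|R(x)-R(y)|+CR(x)|\Theta x-\Theta y|\le C|\iota x-\iota y|.
\]
Extend $(RG)\circ\iota^{-1}$ to a Lipschitz map $H$ on $\R^N$. Then $|H(y)|\le C(1+|y|)$. The map $F(y)=\omega(|y|)H(y)$ extends $d\iota(X)$, and its Lipschitz constant on $B(0,r)$ is at most $C\omega(r)$. All constants are independent of $X$, which proves (i).

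\medskip
(ii) Suppose that $f_*$ has a closed $\omega$-realization in $\R^N$. Adding a coordinate if necessary, we may assume $N\ge2$. Put $s(x)=\|d\iota_x\|$. The proof of (\ref{sep}) gives
\begin{equation}\label{sepw}
s(x)\le C\omega(|\iota x|+|\iota y|)\,|\iota x-\iota y|\qquad\text{if }\rho(x,y)\ge1.
\end{equation}
Define
\[
\lambda(x)=\frac{s(x)}{(1+|\iota x|)\,\omega(|\iota x|)},\qquad \tau(x)=\int_0^{|\iota x|}\frac{dr}{(1+r)\omega(r)}.
\]
In (\ref{sepw}), take for $y$ one of two fixed points at mutual distance $2$. This shows that $\lambda\le C$. The function $\tau$ is proper, because the integral diverges, and its derivative along any unit speed curve is at most $\lambda$ in absolute value. If $\rho(x,y)\ge1$ and $\tau(x)=\tau(y)>0$, then $|\iota x|=|\iota y|$, and (\ref{sepw}) gives
\begin{equation}\label{caps}
\Big|\frac{\iota x}{|\iota x|}-\frac{\iota y}{|\iota y|}\Big|\ge c\max\{\lambda(x),\lambda(y)\}.
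\end{equation}

Take a $D$-regular map from $\T$ to $M$, and represent the edges by minimizing geodesics. Let $E_h$ be the set of the $2^h$ edges between levels $h-1$ and $h$. For $e\in E_h$, let $\Delta_e\le C$ be the absolute difference of $\tau$ at its endpoints, and put
\[
I_e=\{\tau(x):\ x\in e,\ \lambda(x)\ge\Delta_e/(2D)\}\subset[0,Ch].
\]
The part of $e$ on which $\lambda<\Delta_e/(2D)$ is mapped by $\tau$ to a set of measure at most $\Delta_e/2$. So $I_e$ has measure at least $\Delta_e/2$.

Fix $t>0$. For each $e\in E_h$ with $t\in I_e$, choose $x_e\in e$ with $\tau(x_e)=t$ and $\lambda(x_e)\ge\Delta_e/(2D)$. On the unit sphere of $\R^N$, consider the cap of radius $c\Delta_e$ about $\iota x_e/|\iota x_e|$. For small $c$, (\ref{caps}) shows that two such caps can meet only if $\rho(x_e,x_{e'})<1$. By regularity the caps have bounded overlap, and so
\[
\sum_{e\in E_h:\ t\in I_e}\Delta_e^{N-1}\le C.
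\]
Integrating in $t$ gives $\sum_{e\in E_h}\Delta_e^N\le Ch$. Thus the mean of $\Delta_e$ over $E_h$ is at most $(Ch2^{-h})^{1/N}$, which is summable in $h$. The mean of $\tau$ over level $h$ is therefore bounded. This contradicts the properness of $\tau$. $\Box$

\section{Appendix}\label{s4}

For a function $\varphi$ on the vertices of a finite graph, let $\mathcal E_N(\varphi)$ be the sum of $|\varphi(p)-\varphi(p')|^N$ over all edges $pp'$.

\begin{lem}\label{poin}
Each of the graphs $\mathcal A_h$, $\mathcal B_h$ has a set $\Lambda_h$ of at least $2^h$ vertices such that, for every $N\ge1$ and every $\varphi$,
\[
\mean_{p,p'\in\Lambda_h}|\varphi(p)-\varphi(p')|\le\varepsilon_{h,N}\,\mathcal E_N(\varphi)^{1/N}.
\]
For fixed $N$, the constants $\varepsilon_{h,N}$ tend to zero faster than every power of $1/h$.
\end{lem}

\begin{proof}
By H\"older's inequality, the mean absolute increment of $\varphi$ over any set of $l$ edges is at most $(\mathcal E_N(\varphi)/l)^{1/N}$.

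In $\mathcal A_h$, put $k=\lceil2^{\sqrt h}\rceil$, and let $\Lambda_h$ consist of the pairs $(z,t)$ with $z$ a leaf. Let $o$ be the root. Join independent uniform points $(z,t)$ and $(z',t')$ by the path
\[
(z,t)\to(z,t')\to(o,t')\to(z',t').
\]
The first part contributes at most $k$ times the mean increment over the $2^h(k-1)$ path edges that lie over leaves. Each of the other $2h$ edges is uniformly distributed on a set of at least $k$ edges. So we may take $\varepsilon_{h,N}=k2^{-h/N}+2hk^{-1/N}$.

In $\mathcal B_h$, let $\Lambda_h=\{0,1\}^h\times\{0\}$. Join $(z,0)$ to $(z',0)$ through an independent uniform vertex $(z'',h)$, changing one digit at a time. Each of the $2h$ edges of this path is uniformly distributed on a layer of $2^{h+1}$ edges. So we may take $\varepsilon_{h,N}=2h2^{-h/N}$.
\end{proof}

The algebraic part of the next lemma is of a standard kind; compare \cite{HMT}.

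\begin{lem}\label{lie}
Let $M$ be homogeneous and not of polynomial growth. Then $\T$ has a regular map to $M$. If $M$ is also not Gromov hyperbolic, then, for some $D$, all $\mathcal A_h$ or all $\mathcal B_h$ have $D$-regular maps to $M$.
\end{lem}

\begin{proof}
{\it Step 1. Model groups.} For $\beta\ge0$, let $G_\beta$ be the simply connected Lie group whose Lie algebra has a basis $a,e,e'$ with
\[
[a,e]=e,\qquad[a,e']=-\beta e',\qquad[e,e']=0.
\]
It carries the left-invariant metric $dt^2+e^{-2t}dx_1^2+e^{2\beta t}dx_2^2$. The subgroup $\{x_2=0\}$ is $\HH^2$, and $G_0=\HH^2\times\R$.

Send the binary word $z_1\cdots z_i$ to the point of $\HH^2$ with $t=-i\log2$ and $x_1=\sum_{l\le i}z_l2^{-l}$. This is a regular map from $\T$. Its product with the inclusion $\mathbb N\subset\R$ gives uniformly regular maps from the graphs $\mathcal A_h$ to $G_0$.

For $\beta>0$, choose $\mu$ with $e^\mu\ge3$ and $e^{\beta\mu}\ge3$. Send $(z,i)\in\mathcal B_h$ to the point
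\[
t=-i\mu,\qquad x_1=\sum_{l\le i}z_le^{-l\mu},\qquad x_2=\sum_{l>i}z_le^{\beta l\mu}.
\]
Adjacent vertices have images at bounded distance. At level $i$, the images are $\frac12$-separated in the coordinates $(e^{i\mu}x_1,e^{-\beta i\mu}x_2)$. A unit ball meets boundedly many levels, and on each it has bounded extent in these coordinates. So these maps to $G_\beta$ are uniformly regular.

{\it Step 2. Reduction to the models.} The manifold $M$ is quasi-isometric to the identity component of its isometry group. Every connected Lie group is quasi-isometric to a simply connected solvable Lie group $G$ whose adjoint operators have only real eigenvalues \cite[Lemma 6.7]{Co}. Connected Lie subgroups of such a $G$ are closed and simply connected. Quasi-isometries and inclusions of closed subgroups take uniformly regular maps to uniformly regular maps. It thus suffices to find the appropriate subalgebras of the Lie algebra $\mathfrak g$ of $G$.

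Let $\mathfrak h$ be a Cartan subalgebra of $\mathfrak g$. Since $M$ is not of polynomial growth, $\mathfrak g$ is not nilpotent. So there is a nonzero root $\alpha:\mathfrak h\to\R$, and $\alpha$ vanishes on $[\mathfrak h,\mathfrak h]$. Choose a common eigenvector $e$ of $\mathfrak h$ with weight $\alpha$, and $a\in\mathfrak h$ with $\alpha(a)=1$. Then $[a,e]=e$. Hence $G$ contains the group $\HH^2$ of Step 1, and the first assertion follows.

Suppose $\dim\mathfrak h\ge2$. Then the center of $\mathfrak h$ contains some $e'\ne0$ with $\alpha(e')=0$. Indeed, take $e'\in\ker\alpha$ if $\mathfrak h$ is abelian, and a central element of $\mathfrak h$ lying in $[\mathfrak h,\mathfrak h]$ otherwise. The vectors $a,e,e'$ span the Lie algebra of $G_0$.

Suppose $\dim\mathfrak h=1$. The sum $\mathfrak u$ of the nonzero root spaces has codimension one, and $\operatorname{ad}a$ is invertible on it. So $\mathfrak u=[\mathfrak g,\mathfrak g]$, which is a nilpotent ideal. If all eigenvalues of $\operatorname{ad}a$ on $\mathfrak u$ are positive, then $G$ has a negatively curved left-invariant metric, by Heintze's theorem \cite{He}. In that case $M$ is Gromov hyperbolic. Otherwise both signs occur. Choose an eigenvector of $\operatorname{ad}a$ in the center of $\mathfrak u$, and an eigenvector in $\mathfrak u$ whose eigenvalue has the opposite sign. These two vectors commute. Together with a multiple of $a$, they span the Lie algebra of some $G_\beta$ with $\beta>0$. Step 1 completes the proof.
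\end{proof}

\end{document}
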